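# PCA with Oblivious Outliers at the Missing-Data Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study principal component analysis (PCA) from $n$ samples in an unknown $r$-dimensional subspace of $\mathbb R^d$. Every entry is perturbed by independent symmetric noise that is only guaranteed to be small with probability $\alpha$. For $n=d$, d'Orsi et al. showed that the samples can be denoised if and only if $\alpha\gtrsim\sqrt{r/d}$. We show that, with more samples, the principal subspace can be learned from quadratically fewer inliers, although no individual sample can be recovered. For $n\ge d$ and rank at least logarithmic in $n$, the optimal fraction of inliers is, up to logarithmic factors,
$$\max\Big\{\frac{\sqrt r}{(nd)^{1/4}},\ \frac rd\Big\}.$$
The floor $r/d$ persists even if the positions of the outliers are revealed. For incoherent subspaces and $\alpha\gtrsim r/d^{1-\gamma}$, with any fixed $\gamma>0$, we give a polynomial-time estimator whose error tends to zero polynomially in $n$ while $d$ stays fixed. We also recover all moments of constant order of the clean data. The main tool is a general reduction from oblivious outliers to missing entries that preserves $\alpha$ up to a constant factor.

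## 1 Introduction

The purpose of PCA is to find a low-dimensional subspace that explains a collection of samples, and one expects the answer to improve as samples accumulate. We ask when this remains true if almost all entries of every sample are outliers.

We use the model of d'Orsi, Liu, Nasser, Novikov, Steurer and Tiegel [dLN+21], rescaled so that the signal and the inlier noise are bounded by $1$. We observe
$$Y=L^*+N\in\mathbb R^{d\times n},\qquad \operatorname{rank}L^*=r,\qquad \|L^*\|_{\max}\le1,\qquad \mathbb P(|N_{aj}|\le1)\ge\alpha. \tag{1.1}$$
The matrix $L^*$ is deterministic, and its columns $x_1,\dots,x_n$ are the clean samples. The entries of $N$ are independent and symmetric about zero. Their laws are unknown, need not have any moments, and may depend on the position and on $L^*$. The goal is to estimate the column space $V$ of $L^*$.

**Denoising.** Building on [CLMW11, dNS21], the authors of [dLN+21] proved that for $n=d$ a regularized Huber estimator recovers $L^*$ when $\alpha\gg\sqrt{r/d}$, and that this fraction is optimal. They remarked that the problem would be easier if the corrupted entries were known, since error bounds then involve $\alpha$ in place of $\alpha^2$. The sum-of-squares framework of [dNNS23] also estimates the whole signal and pays $\alpha^2$. Guarantees for quantile and Huber factor models [CDG21, HLLZ23] require both dimensions to grow.

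**Subspace estimation.** Suppose instead that the noise has light tails and that entries are missing uniformly at random. Then the off-diagonal part of the Gram matrix is unbiased up to scaling, and $V$ can be learned in regimes where $L^*$ cannot [CLC+21, CLV23]. See [ZWS22] for heterogeneous missingness. In (1.1) the Gram matrix need not have an expectation, and truncating the entries multiplies the signal by unknown weights that may depend on it.

**Missing data.** Unknown observation probabilities appear in semi-random matrix completion [CG18, KLL+24] and in work on data missing not at random [BC22, VPHK26, CKK26]. There the estimator sees which entries are missing. In (1.1) it does not.

**Our contribution.** We determine the optimal fraction of inliers for estimating $V$ as a function of the sample size, and we give consistent polynomial-time estimators close to its limiting value $r/d$. To our knowledge, no guarantee in model (1.1) was known for $\alpha\ll\sqrt{r/d}$. Our results show that, given polynomially many samples, knowing the corrupted entries does not change the order of the threshold.

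## 2 Results

Estimators know $r$, $\alpha$ and the other numerical parameters in each statement, and they output an $r$-dimensional subspace $\hat V$. We write $P_W$ for the orthogonal projector onto $W$, and
$$\operatorname{err}(\hat V):=\frac1{nd}\|(I-P_{\hat V})L^*\|_F^2\in[0,1],\qquad \alpha^*:=\max\Big\{\frac{\sqrt r}{(nd)^{1/4}},\frac rd\Big\}.$$

### 2.1 Oblivious PCA below the denoising threshold

Our first theorem assumes nothing beyond (1.1).

**Theorem 2.1.** *Let $n\ge d$. There is an estimator with*
$$\mathbb E\operatorname{err}(\hat V)\lesssim\Big(\frac r{\alpha d}\Big)^{1/4}+\Big(\frac r{\alpha^2\sqrt{nd}}\Big)^{1/3}.$$
*In particular, its error vanishes when $\alpha/\alpha^*\to\infty$. A polynomial-time estimator satisfies the same bound with the first term replaced by $(r^2/(\alpha d))^{1/2}$.*

For $n=d$ we get the threshold $\sqrt{r/d}$ of [dLN+21]. As $n$ grows, the threshold falls until it reaches $r/d$ at $n=d^3/r^2$.

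The samples themselves remain unrecoverable when $\alpha\ll\sqrt{r/d}$, whatever $n$ is. To see this, use the construction of [dLN+21]. Each sample consists of $r$ random signs, each repeated $d/r$ times, and $\mathbb P(N_{aj}=2k)=\alpha(\frac{1-\alpha}{1+\alpha})^{|k|}$ for $k\in\mathbb Z$. Flipping one sign changes the law of $Y$ by $O(\alpha^2d/r)$ in KL divergence. So no sign can be guessed noticeably better than by chance, even if $V$ is known.

### 2.2 Consistent estimation in polynomial time

Let $\Sigma:=\frac1n\sum_jx_jx_j^\top$. A subspace $W$ has *leverage at most $\tau$* if $\|P_We_a\|^2\le\tau$ for all $a$. This is the usual $\mu$-incoherence, with $\tau=\mu r/d$. In this subsection $V$ has leverage at most $\tau$, $\Lambda:=\alpha/\tau$, and $\varepsilon,\delta,\lambda\in(0,\frac12)$.

**Theorem 2.2.** *There is an absolute constant $C$ such that the following holds. Suppose that $\lambda_r(\Sigma)\ge\lambda$, $\Lambda\ge C\log^2(d/\lambda)$ and*
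$$n\ge (d/\lambda)^{C\log d/\log\Lambda}\,(\varepsilon\delta)^{-C}.$$
*Then an algorithm running in time $\operatorname{poly}(n)$ finds $\hat V$ with $\|P_{\hat V}-P_V\|\le\varepsilon$, with probability at least $1-\delta$.*

If $\alpha\ge\mu r/d^{1-\gamma}$, the first exponent is at most $C/\gamma$. For example, $r\,d^{0.01}$ inliers per sample suffice when $\mu=O(1)$, whereas denoising needs $\sqrt{rd}$. The condition on $\alpha$ does not involve $\varepsilon$, so the estimator is consistent for fixed $d$.

The next theorem needs no condition on the eigenvalues.

**Theorem 2.3.** *For every $\ell\in\mathbb N$ there is $C=C(\ell)$ such that the following holds. Suppose that $\Lambda\ge C\log^2(d/\varepsilon)$ and $n\ge(d/\varepsilon)^{C\log d/\log\Lambda}\delta^{-2}$. Then an algorithm running in time $\operatorname{poly}(n)$ estimates every entry of $\frac1n\sum_jx_j^{\otimes\ell}$ to within $\varepsilon$, with probability at least $1-\delta$.*

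Hence any procedure that needs only low-order moments of the clean data, to inverse-polynomial accuracy, can be run on $Y$.

If time is unrestricted, polynomially many samples suffice for even smaller $\alpha$.

**Theorem 2.4.** *For every $\gamma>0$ there is $C=C(\gamma)$ such that the following holds. If $\alpha\ge((1+\gamma)\log r+C)\,\tau$ and*
$$n\ge\frac{Cd^2}{(\alpha\varepsilon)^3}\Big(dr\log\frac2{\alpha\varepsilon}+\log\frac1\delta\Big),$$
*then some estimator satisfies $\operatorname{err}(\hat V)\le\varepsilon$ with probability at least $1-\delta$. On this event, $\|P_{\hat V}-P_V\|^2\le\varepsilon d/\lambda_r(\Sigma)$.*

### 2.3 Optimal fraction of inliers

**Theorem 2.5.** *There are absolute constants $c,C>0$ such that the following holds. Let $n\ge d$, $C\log n\le r\le d/(C\log d)$ and $\alpha\le c\alpha^*$. For every estimator there is an instance of (1.1) on which $\operatorname{err}(\hat V)\ge c/\log n$ with probability at least $1/3$.*

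Theorem 2.1 beats this error once $\alpha\gtrsim\alpha^*\log^4n$. So $\alpha^*$ is the threshold up to logarithmic factors. For recovery in spectral norm we locate the floor within a factor of $2+o(1)$.

**Theorem 2.6.** *Let $\gamma\in(0,\frac12)$, let $r$ be large enough in terms of $\gamma$, and let $1/\tau$ be an integer with $(r+1)/\tau\le d$. Suppose that*
$$\alpha\le\min\{\sqrt\gamma,\ (\tfrac12-\gamma)\tau\log r\}\qquad\text{and}\qquad r^3\le n\le\exp(r^\gamma/50).$$
*For every estimator there is an instance of (1.1), with leverage at most $\tau$ and $\lambda_r(\Sigma)\ge1/r$, on which $\|P_{\hat V}-P_V\|\ge\frac12$ with probability at least $1/3$. This holds even if the inliers are noiseless and their positions are given.*

There is no such floor for Gaussian noise of variance $1/\alpha^2$, or for uniformly random erasures. The analogy between oblivious and Gaussian noise, which is accurate for denoising, therefore fails for subspace estimation.

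We have not optimized the powers of $\varepsilon$. We leave open whether polynomial time suffices at the optimal sample size when $\alpha\ll r^2/d$, and whether it suffices in Theorem 2.2 when $\Lambda=d^{o(1)}$. In the latter range our bound is quasi-polynomial.

## Notation and outline

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm nuc}$ for the spectral (or Euclidean), Frobenius and nuclear norms, and $\circ$ for the entrywise product. The symbol $\lesssim$ hides absolute constants. The matrix $U\in\mathbb R^{d\times r}$ is an orthonormal basis of $V$ with rows $u_a$, and $G_S:=\sum_{a\in S}u_au_a^\top$. We write $\mathbb E_p$ and $\mathbb P_p$ when the bits or the set in question are i.i.d. Bernoulli$(p)$. Running times count arithmetic operations.

**Outline.** Section 3 explains the ideas, and Section 4 develops the general tools. Sections 5 to 7 prove the upper bounds, and Section 8 the lower bounds. Standard facts are stated in Appendix A.

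## 3 Techniques

**From outliers to missing entries.** For a smooth bounded odd function $\psi$, the classical linearization of M-estimators [Hub64] gives $\mathbb E\psi(x+\eta)\approx wx$, where $w=\mathbb E\psi'(x+\eta)$. Declare an entry $y$ "observed" with probability $\psi'(y)$. The resulting bit and $\psi(y)$ then have the same means as an observation indicator and a masked clean value. By independence, the same holds for every statistic that uses each entry at most once. We never decide which entries are inliers.

Two obstacles remain. The observation probabilities are unknown, and squares $x_a^2$ cannot be estimated.

**Thinning.** We discard observed entries one at a time, so that a chosen function of the mask is on average no larger than for a uniform mask. Reweighting semi-random masks goes back to [CG18]. Here each decision must be made before looking at the entry, which keeps the noise a martingale. A spectral method then gives Theorem 2.1.

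**Learning to impute.** From a uniform mask, a polynomial of degree $k$ in the mask recovers any coordinate with squared error about $(k/\Lambda)^k$. Least squares would find such a polynomial, but it needs the squares $x_a^2$. We instead make the residual nearly orthogonal to a family of instruments built from other coordinates. Instruments are classical in factor analysis [Mad64]. Our family is rich enough to contain an approximate copy of the residual itself, so orthogonality forces the residual to be small.

**Lower bounds.** The adversary hides a linear relation among the coordinates by revealing additional entries. The rates at which it does so are chosen so that the visible signs carry almost no trace of the relation.

## 4 Meta-Theorem

Nothing in this section uses the rank of $L^*$. For a parameter $h\ge3$, let
$$\psi(y):=h\tanh(y/h),\qquad \chi(y):=\psi'(y)=1-\tanh^2(y/h)\in(0,1].$$

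**Lemma 4.1.** *Let $|x|\le1$, and let $\eta$ be symmetric with $\mathbb P(|\eta|\le1)\ge\alpha$. Then $w:=\mathbb E\chi(x+\eta)\ge(1-4/h^2)\alpha\ge\alpha/2$. Moreover, $\mathbb E\psi(x+\eta)=w\tilde x$ for a number $\tilde x$ with $|\tilde x-x|\le3/h^2$.*

*Proof.* The first claim follows from $\chi(y)\ge1-y^2/h^2$. The function $g(s):=\mathbb E\psi(s+\eta)$ is odd, so $g(0)=g''(0)=0$. Differentiating gives $|\chi'|\le2\chi/h$ and $|\chi''|\le4\chi/h^2$. For $s$ between $0$ and $x$, we therefore have $g'(s)\le e^{2/h}w\le2w$, hence $|g'''(s)|\le8w/h^2$ and $|g''(s)|\le8w|s|/h^2$. Thus
$$|xw-g(x)|=\Big|\int_0^xsg''(s)\,ds\Big|\le\frac{3w}{h^2}.\qquad\square$$

Let $w_{aj}$ and $\tilde L_{aj}$ be the numbers that Lemma 4.1 assigns to the entry $Y_{aj}$, and let $\tilde x_j$ be the columns of $\tilde L$. Given $Y$, draw independent bits $\sigma_{aj}$ with means $\chi(Y_{aj})$, and put $S_j:=\{a:\sigma_{aj}=1\}$. The pairs $(Y_{aj},\sigma_{aj})$ are independent, and $\mathbb E\sigma_{aj}=w_{aj}$.

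**The missing-data model.** Pick $J\in[n]$ uniformly and set $x=x_J$. Given $J$, put each $a$ in the *mask* $S$ independently with probability $w_{aJ}$. A *query* of degree $\ell$ and size $K$ is a function
$$q(S,x)=\sum_{T\subseteq S,\ |T|\le\ell}q_T(S)\prod_{a\in T}x_a,\qquad |q_T(S)|\le K.$$
The coefficients may depend arbitrarily on $S$ and on independent auxiliary randomness. A *query algorithm* may draw independent copies of $S$, and may adaptively ask for values $\mathbb Eq(S,x)$ up to an additive tolerance.

**Theorem 4.2.**

*(i) For a query $q$, define*
$$\hat q_j:=\sum_{T\subseteq[d],\ |T|\le\ell}q_T(S_j\cup T)\prod_{a\in T}\psi(Y_{aj}).$$
*Then $\mathbb E\hat q_j=\mathbb Eq(S_j,\tilde x_j)$ and $|\hat q_j|\le3K(dh)^\ell$. Also, $|q(S,\tilde x_j)-q(S,x_j)|\le5K(2d)^\ell/h^2$ for all $S$.*

*(ii) Suppose that a query algorithm of degree $\ell$ succeeds with probability $1-\delta$ whenever all $w_{aj}\ge\alpha/2$. Let $Q$ bound its running time, its query sizes, its inverse tolerance and the time to evaluate a coefficient. Then it can be simulated on $Y$, with success probability $1-3\delta$ and in time $Q':=(Qd\log(2/\delta))^{C(\ell)}$, provided that $n\ge Q'/\delta$.*

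*Proof.* (i) The set $S_j\cup T$ is independent of $(Y_{aj})_{a\in T}$, and its law is that of $S_j$ conditioned on $T\subseteq S_j$. So the term indexed by $T$ has expectation
$$\mathbb E[q_T(S_j\cup T)]\prod_{a\in T}w_{aj}\tilde L_{aj}=\mathbb E[q_T(S_j)\mathbf 1_{T\subseteq S_j}]\prod_{a\in T}\tilde L_{aj}.$$
There are at most $d^s/s!$ sets of size $s$. Each contributes at most $Kh^s$ to $|\hat q_j|$, and at most $3Ks2^{s-1}/h^2$ to the difference. Summing over $s\le\ell$ gives both bounds.

(ii) Fix $h$ in advance so that the bias in (i) is at most $1/(2Q)$. Answer a request for a mask with $S_j$ for a uniformly random $j$. Answer a query by averaging $\hat q_j$ over polynomially many uniformly random $j$.

If every draw used fresh noise, Hoeffding's inequality would make all answers valid with probability $1-\delta$. The actual process can be coupled to this one until an index repeats. With $m$ draws in total, a repeat has probability at most $m^2/n\le\delta$. $\square$

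The second tool is the method of conditional expectations, in the one-sided form used in tampering attacks [ACM+14].

**Lemma 4.3 (Thinning).** *Let $\Phi:\{0,1\}^m\to\mathbb R$ and $p\in(0,1)$. There is a rule that chooses $\pi_i\in\{0,1\}$ from $\xi_1,\dots,\xi_{i-1}$ and sets $\xi_i:=\pi_i\sigma_i$, such that*
$$\mathbb E\Phi(\xi)\le\mathbb E_p\Phi$$
*for all independent bits $\sigma_i$ with $\mathbb E\sigma_i\ge p$. If $|\Phi|\le H$, a randomized rule achieves $\mathbb E_p\Phi+\eta$ with $\operatorname{poly}(m,H/\eta)$ evaluations of $\Phi$.*

*Proof.* Extend $\Phi$ multilinearly, and let $\Phi_i:=\Phi(\xi_1,\dots,\xi_i,p,\dots,p)$. Then $\Phi_0=\mathbb E_p\Phi$ and $\Phi_i-\Phi_{i-1}=s_i(\xi_i-p)$, where $s_i$ depends only on $\xi_1,\dots,\xi_{i-1}$. Set $\pi_i=1$ exactly when $s_i<0$. In both cases the increment has nonpositive conditional mean.

If we use a Monte Carlo estimate $\hat s_i$ instead, step $i$ loses at most $\mathbb E|\hat s_i-s_i|$. This can be made at most $\eta/m$. $\square$

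## 5 Oblivious PCA below the denoising threshold (Theorem 2.1)

Let $p:=\alpha/2$. Since $\operatorname{err}\le1$, we may assume $\alpha\ge2\alpha^*$. Then $\theta:=\sqrt{r/(pd)}\le1$ and $pn\ge\sqrt n\ge\log n$. In this section $P$ ranges over projectors of rank $r$, and
$$\|K\|_{(r)}:=\max_P\|PK\|_F=\max\{\langle K,M\rangle:\operatorname{rank}M\le r,\ \|M\|_F\le1\}.$$

For a set of rows $A$ and $\xi\in\{0,1\}^{A\times[n]}$, define
$$\Phi_A(\xi):=\frac1{nd}\sup_{L,L',M}\ \sum_{a\in A,\,j\in[n]}\Big(\frac{\xi_{aj}}pL'_{aj}-L_{aj}\Big)M_{aj}.$$
Here $L$ and $M$ have rank at most $r$, $\|L\|_{\max}\le1$, $\|L'-L\|_{\max}\le3/h^2$ and $\|M\|_F\le\sqrt{nd}$.

**Lemma 5.1.**

*(i) $\mathbb E_p\Phi_A\lesssim h^{-2}+\sqrt\theta$.*

*(ii) $\Phi_A\le\Phi'_A:=5h^{-2}+2r\|\xi/p-\mathbf 1\|/\sqrt{nd}$, where $\mathbf 1$ is the all-ones matrix. Moreover, $\mathbb E_p\Phi'_A\lesssim h^{-2}+r/\sqrt{pd}$.*

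*Proof.* We omit indices. The sum defining $\Phi_A$ is at most
$$\sum(\xi/p-1)LM+3h^{-2}\sum(\xi/p)|M|. \tag{5.1}$$

(i) For a Lipschitz function $f$ with $f(0)=0$, let
$$D_f:=\frac1{nd}\sup\Big\{\Big|\sum(\xi/p-1)f(K)\Big|:\ \|K\|_{\rm nuc}\le2\sqrt{rnd}\Big\}.$$
Facts A.2 and A.3 give $\mathbb E_pD_f\lesssim\operatorname{Lip}(f)\,\theta$. The matrices $M$ and $M\pm L$ are admissible choices of $K$.

Let $T:=1+\theta^{-1/2}$, and let $f$ be the Huber penalty whose derivative is the identity clipped to $[-T,T]$. For scalars $m$ and $|l|\le1$, writing $lm=\frac12\int_{-l}^l(m+s)\,ds$ shows that
$$\Big|lm-\frac{f(m+l)-f(m-l)}2\Big|\le g(m):=(|m|+1-T)_+\le\sqrt\theta\,m^2.$$
Hence (5.1), divided by $nd$, is at most $D_f+D_g+2\sqrt\theta+3h^{-2}(1+D_{|\cdot|})$. Taking expectations proves (i).

(ii) The matrix $L\circ M$ has rank at most $r^2$, so its nuclear norm is at most $r\sqrt{nd}$. This bounds the first sum in (5.1) by $r\sqrt{nd}\,\|\xi/p-\mathbf 1\|$.

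For the second sum, use the singular value decomposition to write $M_{aj}=\langle b_a,c_j\rangle$ with $\sum_a\|b_a\|^2\le d\sqrt r$ and $\sum_j\|c_j\|^2\le n\sqrt r$. Put
$$\omega_{aj}:=r^{-1/2}\max(\|b_a\|,r^{1/4})\max(\|c_j\|,r^{1/4})\ge1.$$
The matrix $\omega$ has rank one and norm at most $2\sqrt{nd}$. The identity $M_{aj}^2=\langle b_a^{\otimes2},c_j^{\otimes2}\rangle$ shows that the entrywise quotient $M^2/\omega$ has nuclear norm at most $r\sqrt{nd}$. Since $2|M|\le\omega+M^2/\omega$ entrywise,
$$2\sum(\xi/p)|M|\le3nd+3r\sqrt{nd}\,\|\xi/p-\mathbf 1\|.$$
This gives $\Phi_A\le\Phi'_A$. Fact A.3 bounds the expectation. $\square$

**The estimator.** For a set of rows $A$, apply Lemma 4.3 to the bits $(\sigma_{aj})_{a\in A,\,j\in[n]}$ with the function $\Phi_A$. This gives matrices $\pi$ and $\xi$. Let $Z_A:=\pi\circ\psi(Y)/p$, with zeros in the rows outside $A$.

Label the rows by distinct vectors of $\mathbb F_2^m$, where $2^m<2d$. Each linear functional splits the rows into two sets $A$ and $B$, and any two rows are separated by exactly half of the functionals. Let $\Gamma$ be the average of $2(Z_AZ_B^\top+Z_BZ_A^\top)$ over these splits. Output the span $\hat V$ of the top $r$ eigenvectors of $\Gamma$.

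For the analysis, write $Z_A=F_A+E_A$, where on the rows in $A$
$$F_A:=\xi\circ\tilde L/p,\qquad E_A:=\pi\circ(\psi(Y)-\sigma\circ\tilde L)/p.$$

**Lemma 5.2.** *Let $b:=2h/p$. Then $\mathbb E\|E_A\|_{(r)}\lesssim b\sqrt{rn}$. For every fixed $K\in\mathbb R^{d\times n}$,*
$$\mathbb E\sup_P|\langle E_A,PK\rangle|\lesssim b\sqrt{dr}\,\|K\|_{(r)}.$$

*Proof.* Each $\pi_{aj}$ is chosen before its entry is inspected, and $\mathbb E[\psi(Y_{aj})-\sigma_{aj}\tilde L_{aj}]=0$. So the entries of $E_A$ are martingale differences bounded by $b$. By Azuma's inequality, $\langle E_A,M\rangle$ is subgaussian with parameter $b\|M\|_F$ for every fixed $M$.

A net over pairs of unit vectors gives $\mathbb E\|E_A\|\lesssim b\sqrt n$, which implies the first claim. Since $P-P'$ has rank at most $2r$, we have $\|(P-P')K\|_F\le\sqrt2\|P-P'\|\|K\|_{(r)}$. Fact A.4 now gives the second claim. $\square$

**Putting everything together.**

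*Proof of Theorem 2.1.* Fix a split, and let $L_A$ be $L^*$ with the rows outside $A$ set to zero. By definition, $\|F_A-L_A\|_{(r)}\le\sqrt{nd}\,\Phi_A(\xi)$. The variables belonging to $A$ are independent of those belonging to $B$. Lemmas 4.3 and 5.1 therefore give $\mathbb E\|F_A\|_{(r)}\lesssim\sqrt{nd}$ and
$$\mathbb E\sup_P|\langle PF_A,PF_B\rangle-\langle PL_A,PL_B\rangle|\lesssim(h^{-2}+\sqrt\theta)\,nd.$$
Next, $Z_AZ_B^\top-F_AF_B^\top=E_AZ_B^\top+F_AE_B^\top$. Applying Lemma 5.2 to each term, conditionally on the other side of the split, gives
$$\mathbb E\sup_P|\langle P,Z_AZ_B^\top-F_AF_B^\top\rangle|\lesssim b\sqrt{dr}\,(\sqrt{nd}+b\sqrt{rn}).$$

The average of $2(L_AL_B^\top+L_BL_A^\top)$ is $L^*L^{*\top}$ with its diagonal removed. That diagonal contributes at most $rn\le\sqrt\theta\,nd$ to an inner product with $P$. Since $P_{\hat V}$ maximizes $\langle P,\Gamma\rangle$,
$$\mathbb E\operatorname{err}(\hat V)\le\frac2{nd}\,\mathbb E\sup_P|\langle P,\Gamma-L^*L^{*\top}\rangle|\lesssim\sqrt\theta+h^{-2}+h\kappa+h^2\kappa^2,$$
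where $\kappa:=\sqrt r/(\alpha(nd)^{1/4})\le1$. The choice $h=3\kappa^{-1/3}$ proves the first claim.

For the second claim we may assume $r^2\le\alpha d$. Thin with $\Phi'_A$ in place of $\Phi_A$, using the randomized rule with $\eta=1/n$. This takes polynomial time, and the same proof applies. $\square$

## 6 Moments of the clean data (Theorem 2.3)

By Theorem 4.2, it suffices to give a query algorithm. Let $p:=\alpha/2$, and note that $p\ge\tau\ge1/d$. We write $x=Uz$, so that $\|z\|^2\le d$.

Fix an integer $k$ with $\theta:=5k\tau/p\le1$. For a scalar, vector or matrix function $f$ on the Boolean cube, let $\|f\|_{\rm B}^2:=\mathbb E_p\|f(\xi)\|_F^2$. Polynomials on the cube are multilinear.

**Lemma 6.1 (Uniformizing the mask).** *Fix $a\in[d]$. In time $d^{O(k)}$, and with probability $1-0.01/d$, we can construct a randomized map from $S\setminus\{a\}$ to a Boolean vector $\xi$ supported on $S\setminus\{a\}$ with the following property. For every scalar or vector polynomial $f$ of degree at most $2k$ in $(\xi_b)_{b\ne a}$,*
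$$\mathbb E\|f(\xi)\|^2\le2\|f\|_{\rm B}^2. \tag{6.1}$$

*Proof.* The functions $\phi_T(\xi):=\prod_{b\in T}\frac{\xi_b-p}{\sqrt{p(1-p)}}$ are orthonormal under $\mathbb E_p$. Let $\phi$ be the vector of those with $1\le|T|\le4k$. Pointwise, $1+\|\phi\|^2\le H:=(1+d/p)^{4k}$.

Start from $v_0=0$. In round $i\le m$, draw a fresh mask and thin it by Lemma 4.3 with the function $\langle v_{i-1},\phi\rangle$. Call the result $\xi^i$, and set $v_i:=v_{i-1}+\phi(\xi^i)$. The slopes in Lemma 4.3 are explicit here, and the lemma applies conditionally on $J$. Hence $\mathbb E\langle v_{i-1},\phi(\xi^i)\rangle\le0$, and so $\mathbb E\|v_m\|^2\le mH$.

The final map applies the rule of a uniformly random round. Under this map, the mean of $\phi$ is $\bar v:=\frac1m\sum_i\mathbb E[\phi(\xi^i)\mid v_{i-1}]$. The difference $v_m-m\bar v$ is a sum of martingale differences, with second moment at most $mH$. Thus $\mathbb E\|\bar v\|^2\le4H/m$. For $m\ge400dH^2$, Markov's inequality gives $\|\bar v\|\le H^{-1/2}$ with the required probability.

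For scalar $f$, expanding $f^2$ in the basis $(\phi_T)$ now gives
$$\mathbb Ef(\xi)^2-\|f\|_{\rm B}^2\le H^{-1/2}\|f^2\|_{\rm B}\le H^{-1/2}\|f\|_\infty\|f\|_{\rm B}\le\|f\|_{\rm B}^2.$$
For vector $f$, sum over the coordinates. $\square$

The next lemma is a version of the golfing scheme [Gro11]. It is used only in the analysis. Put $R^2:=5k^3r/p$ and $\beta^2:=5r\theta^k$.

**Lemma 6.2 (Existence of a polynomial imputer).** *Let $B\subseteq[d]$ satisfy $G_B\succeq I/5$. There is a $d\times d$ matrix polynomial $M$ of degree at most $k$ in $(\xi_b)_{b\in B}$ such that*
$$\|M\|_{\rm B}\le R,\qquad\|(I-M)U\|_{\rm B}\le\beta,$$
*and column $b$ of $M$ vanishes unless $b\in B$ and $\xi_b=1$.*

*Proof.* Let $\bar U:=UG_B^{-1/2}$, with rows $v_b$. Then $\|\bar U\|^2\le5$, $\|v_b\|^2\le5\tau$ and $\sum_{b\in B}v_bv_b^\top=I$. Write a Bernoulli$(p)$ vector $\xi$ as the entrywise maximum of independent Bernoulli$(p')$ vectors $\xi^1,\dots,\xi^k$, where $p'\ge p/k$. Define
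$$A_i:=\frac1{p'}\sum_{b\in B}\xi^i_bv_be_b^\top,\qquad E_i:=I-A_i\bar U,\qquad Z:=\sum_{i=1}^kE_k\cdots E_{i+1}A_i.$$
We have $\mathbb E\|A_i\|_F^2=r/p'$ and $\mathbb EE_i^2\preceq\frac1{p'}\sum_{b\in B}\|v_b\|^2v_bv_b^\top\preceq\theta I$. By independence and Cauchy–Schwarz, $\mathbb E\|\bar UZ\|_F^2\le5k^2r/p'\le R^2$.

The sum telescopes to $I-Z\bar U=E_k\cdots E_1$. So $(I-\bar UZ)U=\bar UE_k\cdots E_1G_B^{1/2}$ has expected squared Frobenius norm at most $5r\theta^k$.

Take $M:=\mathbb E[\bar UZ\mid\xi]$. Both bounds persist by Jensen's inequality. Each monomial of $Z$ involves at most $k$ positions $b$, so $M$ has degree at most $k$. The condition on the columns is inherited from the $A_i$. $\square$

**Lemma 6.3 (Finding an imputer).** *Let $B_1,B_2\subseteq[d]\setminus\{a\}$ be disjoint, with $G_{B_1},G_{B_2}\succeq I/5$. Suppose that $\beta\le1$ and that the map of Lemma 6.1 satisfies (6.1). In time $d^{O(k)}$, using queries of degree $2$ whose size and inverse tolerance are $d^{O(k)}$, we can find a vector polynomial $m(\xi)$ of degree at most $k$, supported on $B_1\cap S$, with $\|m\|_{\rm B}\le R$ and*
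$$\mathbb E\big(x_a-\langle m(\xi),x\rangle\big)^2\le19dR^2\beta/p.$$

*Proof.* We use two spaces of $\mathbb R^d$-valued polynomials.

- $\mathcal M$ consists of those of degree at most $k$ in $\xi_{B_1}$ whose coordinate $b$ vanishes unless $b\in B_1$ and $\xi_b=1$.
- $\mathcal T$ consists of those of degree at most $2k$ in $\xi_{B_1\cup B_2}$ whose coordinate $b$ vanishes unless $b\in B_2$ and $\xi_b=1$.

For $m\in\mathcal M$ and $t\in\mathcal T$, put
$$\mathcal A(m,t):=\mathbb E\big[\mathbf 1_{a\in S}\,\langle e_a-m,x\rangle\,\langle t,x\rangle\big].$$
The two linear forms use disjoint coordinates of $S$, so the integrand is a query.

Both spaces have orthonormal bases consisting of $d^{O(k)}$ functions $p^{-1/2}\xi_b\phi_Te_b$ with $b\notin T$, each bounded by $d^{O(k)}$. Also $\beta\ge d^{-k}$. By querying the coefficients of $\mathcal A$ in these bases, we obtain $\hat{\mathcal A}$ with $|\hat{\mathcal A}-\mathcal A|\le d\beta$ whenever $\|m\|_{\rm B}\le R$ and $\|t\|_{\rm B}\le1$. We then solve
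$$\min_{\|m\|_{\rm B}\le R}\ \sup_{\|t\|_{\rm B}\le1}|\hat{\mathcal A}(m,t)|$$
to accuracy $d\beta$. This is a least-squares problem over a Euclidean ball.

Let $M_1,M_2$ be the imputers of Lemma 6.2 for $B_1,B_2$. The point $m^*:=M_1^\top e_a$ is feasible. By (6.1),
$$\mathbb E\langle e_a-m^*,x\rangle^2\le2d\beta^2\qquad\text{and}\qquad\mathbb E\langle t,x\rangle^2\le2d\|t\|_{\rm B}^2.$$
So $|\mathcal A(m^*,t)|\le2d\beta\|t\|_{\rm B}$, and our solution $m$ satisfies
$$|\mathcal A(m,t)|\le5d\beta\|t\|_{\rm B}\qquad\text{for all }t\in\mathcal T. \tag{6.2}$$

Put $\nu:=e_a-m$, so that $\|\nu\|_{\rm B}^2\le2R^2$. Define $t:=M_2^\top\nu\in\mathcal T$ and $f:=U^\top(I-M_2)^\top\nu$. Then
$$\langle\nu,x\rangle=\langle t,x\rangle+\langle f,z\rangle.$$
Under $\mathbb E_p$, the functions $\nu$ and $M_2$ are independent. Hence $\|t\|_{\rm B}^2\le2R^4$ and $\|f\|_{\rm B}^2\le2R^2\beta^2$. Let $\mathcal E:=\mathbb E[\mathbf 1_{a\in S}\langle\nu,x\rangle^2]$. By (6.2) and (6.1),
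$$\mathcal E\le\mathcal A(m,t)+\tfrac12\mathcal E+\tfrac12\mathbb E\langle f,z\rangle^2\le5\sqrt2\,dR^2\beta+\tfrac12\mathcal E+2dR^2\beta^2.$$
So $\mathcal E\le19dR^2\beta$.

Finally, given $J$, the event $a\in S$ has probability at least $p$ and is independent of $\xi$. Therefore $\mathcal E\ge p\,\mathbb E\langle\nu,x\rangle^2$. $\square$

**Putting everything together.**

*Proof of Theorem 2.3.* First let $\ell=2$. Take $k:=\lceil C'\log(d/\varepsilon)/\log\Lambda\rceil$ for a large constant $C'$. The assumption on $\Lambda$ gives $\theta=10k/\Lambda\le\Lambda^{-1/2}$. So $\beta\le1$ and $19dR^2\beta/p\le(\varepsilon/4)^2$.

Split $[d]$ into two sets by independent fair coins. By Fact A.1, with probability $0.99$ both sets $B$ satisfy $G_B\succeq I/4$. They then satisfy $G_{B\setminus\{a\}}\succeq I/5$ for every $a$.

For each $a$, apply Lemma 6.1, and then Lemma 6.3 with the two sets (minus $a$) in both orders. This yields linear forms $\hat x_a^{(1)}$ and $\hat x_a^{(2)}$, each within $\varepsilon/4$ of $x_a$ in $L^2$. The first uses observed coordinates from one set and the second from the other. So $\hat x_a^{(1)}\hat x_b^{(2)}$ is a query, even for $a=b$. With tolerance $\varepsilon/4$, it returns $\Sigma_{ab}$ to within $\varepsilon$.

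This procedure succeeds with probability $0.98$. Entrywise medians over $O(\log(1/\delta))$ runs reduce the failure probability to $\delta/3$.

For general $\ell$, use the case $\ell=2$ to find $\hat\Sigma\succeq0$ with $\|\hat\Sigma-\Sigma\|\le\eta:=(\varepsilon/d)^{C''}$. Fix indices $a_1,\dots,a_\ell$. Color the elements of $S$ uniformly at random with $\ell$ colors, and let $S^1,\dots,S^\ell$ be the classes. Let $m_i$ minimize $(e_{a_i}-m)^\top\hat\Sigma(e_{a_i}-m)$, to accuracy $\eta$, over vectors of norm at most $1$ supported on $S^i$.

By Fact A.1, $G_{S^i}\succeq\frac p{2\ell}I$ except with probability $re^{-\Lambda/(16\ell)}$. On this event the vector $(u_b^\top G_{S^i}^{-1}u_{a_i})_{b\in S^i}$ is feasible and reproduces coordinate $a_i$ exactly on $V$. Hence $\nu_i:=e_{a_i}-m_i$ satisfies $\nu_i^\top\Sigma\nu_i\le9\eta$. Since $\langle\nu_i,x\rangle^2\le(\nu_i^\top\Sigma\nu_i)(x^\top\Sigma^+x)$ and $\mathbb E\,x^\top\Sigma^+x=r$,
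$$\mathbb E|\langle\nu_i,x\rangle|\le3\sqrt{\eta r}+2\sqrt d\,re^{-\Lambda/(16\ell)}.$$
The product $\prod_i\langle m_i,x\rangle$ is a query whose factors are bounded by $\sqrt d$. Its mean differs from $\mathbb E\prod_ix_{a_i}$ by at most $\ell d^{\ell/2}$ times the last bound. This is below $\varepsilon/2$ for suitable constants.

Since $d^{O(k)}=(d/\varepsilon)^{O(\log d/\log\Lambda)}$, Theorem 4.2 completes the proof. $\square$

## 7 Consistent estimation of the principal subspace (Theorems 2.2 and 2.4)

We need a loss whose differences contain no squares $x_a^2$. Let $W$ be an $r$-dimensional subspace with leverage at most $\tau$. In the next two lemmas, $u_a$ and $G_S$ refer to an orthonormal basis of $W$. Call $S$ *good for $W$* if $G_S\succeq8\tau I$. Let $\Pi$ be the projector in $\mathbb R^S$ onto the orthogonal complement of $W_S:=\{v_S:v\in W\}$.

The following construction comes from work on ellipsoid fitting [SCPW12].

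**Lemma 7.1.** *If $S$ is good for $W$, then $\|(\Pi\circ\Pi)^{-1}\|\le8/5$. With $c:=(\Pi\circ\Pi)^{-1}\mathbf 1$, the matrix $A_S^W:=\Pi\operatorname{diag}(c)\Pi$ has unit diagonal and satisfies $\frac45\Pi\preceq A_S^W\preceq\frac65\Pi$.*

*Proof.* The projector $H:=I-\Pi$ satisfies $\sum_bH_{ab}^2=H_{aa}=u_a^\top G_S^{-1}u_a\le1/8$. Write $\Pi\circ\Pi=I-K$, where $K=2\operatorname{diag}(H)-H\circ H$. The symmetric matrix $K$ has absolute row sums at most $3/8$, and $\|K\mathbf 1\|_\infty\le1/8$. The Neumann series gives the bound on the inverse and $\|c-\mathbf 1\|_\infty\le1/5$. The diagonal of $A_S^W$ is $(\Pi\circ\Pi)c=\mathbf 1$. $\square$

**Lemma 7.2.** *Let $\mathcal G$ be an increasing family of sets that are good for $W$, with $\mathbb P_p(\mathcal G)\ge1/2$. Let $S$ contain each element independently with probability at least $p$. Then for every $x\in\mathbb R^d$,*
$$\frac p4\operatorname{dist}(x,W)^2\le\mathbb E\big[\mathbf 1_{S\in\mathcal G}\,x_S^\top A_S^Wx_S\big]\le\frac65\operatorname{dist}(x,W)^2.$$

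*Proof.* Let $v:=(I-P_W)x$. Then $x_S^\top\Pi x_S=\operatorname{dist}(v_S,W_S)^2\le\|v\|^2$, which gives the upper bound.

The function $\mathbf 1_{S\in\mathcal G}\operatorname{dist}(v_S,W_S)^2$ is increasing in $S$, so its mean is at least its mean under $\mathbb P_p$. For good $S$,
$$\operatorname{dist}(v_S,W_S)^2\ge\|v_S\|^2-\frac1{8\tau}\Big\|\sum_{a\in S}v_au_a\Big\|^2.$$
Since $\mathcal G$ is increasing, $\mathbb P_p(a\in S,\ S\in\mathcal G)\ge p/2$ for every $a$. Since $\sum_av_au_a=0$, we have $\mathbb E_p\|\sum_{a\in S}v_au_a\|^2\le p\tau\|v\|^2$. The expectation in the lemma is therefore at least $\frac45(\frac12-\frac18)p\|v\|^2$. $\square$

*Proof of Theorem 2.4.* Let $h^4:=C'/(\alpha\varepsilon)$ for a large $C'=C'(\gamma)$, and let $p:=(1-4/h^2)\alpha$. Then $p/\tau\ge(1+\gamma/2)\log r+C/2$. By Fact A.1, a Bernoulli$(p)$ set fails to be good for a given $W$ with probability at most $re^{-p/\tau}(ep/(8\tau))^8\le1/4$.

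Let $\mathcal N$ be an $h^{-2}$-net of the $r$-dimensional subspaces with leverage at most $\tau$. By Fact A.4, we can take $\log|\mathcal N|\lesssim dr\log h$. For $W,W'\in\mathcal N$, define
$$q^{W,W'}(S,x):=\mathbf 1[S\text{ is good for }W\text{ and }W']\;x_S^\top(A_S^W-A_S^{W'})x_S.$$
The diagonals cancel, so this is a query of degree $2$ and size $4$. Put $T(W,W'):=\frac1n\sum_j\hat q^{W,W'}_j$. Output the $\hat V\in\mathcal N$ that minimizes $\max_{W'}T(\hat V,W')$.

Let $\eta:=16d/h^4$. By Theorem 4.2(i) and Hoeffding's inequality, all $T(W,W')$ are within $\eta$ of their means with probability $1-\delta$. This step needs $n\gtrsim d^2h^{12}\log(|\mathcal N|/\delta)$, which holds by assumption.

Let $\tilde R(W):=\frac1n\sum_j\operatorname{dist}(\tilde x_j,W)^2$. The net point $V'$ closest to $V$ has $\tilde R(V')\le\eta$. Apply Lemma 7.2 to the vectors $\tilde x_j$. It gives $T(V',W')\le\frac{11}5\eta$ for all $W'$, and hence
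$$\tfrac p4\tilde R(\hat V)-\tfrac{11}5\eta\le T(\hat V,V')\le\tfrac{11}5\eta.$$
Since $\|\tilde x_j-x_j\|^2\le\eta$, we conclude that $\operatorname{err}(\hat V)\lesssim\eta/(pd)\lesssim\varepsilon/C'$. $\square$

*Proof of Theorem 2.2.* We describe a query algorithm, with $p=\alpha/2$. It takes an initial subspace $W_0$ from Section 6 and refines it by gradient descent.

*Local coordinates.* Suppose that $\|P_{W_0}-P_V\|\le\tau/2$. Let $U_0$ and $U_\perp$ be orthonormal bases of $W_0$ and its complement. Let $W(X)$ be the column span of $U_0+U_\perp X$, and write $V=W(X^*)$. Let $\mathcal G$ be the family of sets with $G_S\succeq17\tau I$ for the basis $U_0$. It is increasing, and $\mathbb P_p(\mathcal G)\ge1/2$ by Fact A.1.

Leverage and $\lambda_{\min}(G_S)$ are $1$-Lipschitz functions of the projector, and $\|P_{W(X)}-P_{W_0}\|\le\|X\|$. So for $\|X\|_F\le\tau/2$, Lemmas 7.1 and 7.2 apply to $W(X)$ and $\mathcal G$, with $2\tau$ in place of $\tau$. Define
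$$F(X):=\mathbb E\big[\mathbf 1_{S\in\mathcal G}\,x_S^\top A_S^{W(X)}x_S\big].$$
Each difference $F(X)-F(X')$ is the mean of a query of degree $2$ and size $4$.

*Smoothness.* The matrix $A_S^{W(X)}$ is obtained from $X$ by a bounded number of affine and bilinear operations and two inversions. The inverted matrices are the Gram matrix of $(U_0+U_\perp X)_S$, which is at least $16\tau I$, and $\Pi\circ\Pi$. Both inverses have norm $O(d)$. Hence, on $\|X\|_F\le\tau/2$, the second and third derivatives of $F$ have norm at most some $D=d^{O(1)}$ that does not depend on $W_0$.

*Local strong convexity.* In orthonormal bases, $(I-P_{W(X)})P_V$ is the matrix
$$(I+XX^\top)^{-1/2}(X^*-X)(I+X^{*\top}X^*)^{-1/2}.$$
Its Frobenius norm lies between $\frac12\|X-X^*\|_F$ and $\|X-X^*\|_F$. Lemma 7.2 gives $F(X^*)=0$ and $F(X)\ge\frac{p\lambda}{16}\|X-X^*\|_F^2$.

Put $\varrho:=\min\{\tau/2,\ p\lambda/(32D)\}$. Use Section 6 to estimate $\Sigma$ to entrywise accuracy $\lambda\varrho/(8d^2)$. Let $W_0$ be the top $r$-dimensional eigenspace of the symmetrized estimate. Fact A.5 gives $\|P_{W_0}-P_V\|\le\varrho/(4d)$, and so $\|X^*\|_F\le\varrho/2$.

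Thus $X^*$ is an interior minimum with $\nabla^2F(X^*)\succeq\frac{p\lambda}8I$. The bound on third derivatives gives $\frac{p\lambda}{16}I\preceq\nabla^2F\preceq DI$ throughout $\|X\|_F\le\varrho$.

*Descent.* Run projected gradient descent on the ball of radius $\varrho/2$, with step size $1/D$. If the gradients have error at most $\eta$, each step satisfies
$$\|X_{i+1}-X^*\|_F\le\Big(1-\frac{p\lambda}{16D}\Big)\|X_i-X^*\|_F+\frac\eta D.$$
Finite differences of $F$, with step and tolerance $(\varepsilon\lambda/d)^{O(1)}$, achieve $\eta=p\lambda\varepsilon/32$. After $(d/\lambda)^{O(1)}\log(1/\varepsilon)$ steps, we have $\|P_{W(X_i)}-P_V\|\le\|X_i-X^*\|_F\le\varepsilon$. Theorem 4.2 completes the proof. $\square$

## 8 Optimal fraction of inliers (Theorems 2.5 and 2.6)

We choose $L^*$ and the laws of the noise entries at random. Conditionally on these choices, the noise entries are independent. A lower bound on the average failure probability, after discarding the event that the instance is inadmissible, then applies to some fixed admissible instance.

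### Hiding a linear relation

Each noise entry is either identically zero, or is zero with probability $\alpha$ and otherwise uniform on $[-K,K]$. In the first case we call the entry *forced*. As $K\to\infty$, outliers become indistinguishable from pure noise. So, up to an arbitrarily small error in total variation, it suffices to treat them as erased and to reveal all other entries.

**Lemma 8.1.** *Consider a group of $g$ entries, and let $\varpi:=(\frac{1-\alpha}{1+\alpha})^g$. There are $q\le1-\varpi$ and a law $\mathcal P$ on nonempty subsets of $[g]$ with the following property. For every $q'\in[q,1]$, some random choice of forced entries makes the set of revealed entries have law $(1-q')\delta_\emptyset+q'\mathcal P$.*

*Proof.* Let $\mathcal L_T$ be the law of the revealed set when $T$ is forced. Expanding the product $(\operatorname{Ber}(\alpha)-\alpha\delta_1)^{\otimes g}$ gives
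$$\sum_{|T|\text{ even}}\alpha^{|T|}\mathcal L_T=(1-\alpha)^g\delta_\emptyset+\sum_{|T|\text{ odd}}\alpha^{|T|}\mathcal L_T.$$
Let $\mathcal P$ be the odd sum, normalized. The even sum has mass at most $(1+\alpha)^g$. After normalization it therefore equals $(1-q)\delta_\emptyset+q\mathcal P$ with $1-q\ge\varpi$. Mixtures of these two laws give every $q'\in[q,1]$. $\square$

**Lemma 8.2.** *Let $M\ge2$ and $b,g,t\ge1$ be integers with*
$$(4M-1)b\le r,\qquad (r+b)g\le d,\qquad t\le\min\{\sqrt M,\ M\varpi/4\}.$$
*Suppose that $C_0(M/t^2)\,r\log r\le n\le e^{M\varpi/8}/(100b)$, where $C_0$ is an absolute constant. Then there are $r$-dimensional subspaces $V_1,V_2$ and two random instances such that:*

1. *both subspaces have leverage at most $1/g$, $\|P_{V_1}-P_{V_2}\|=1$ and $\|P_{V_1}-P_{V_2}\|_F^2=2b$;*
2. *with probability $0.99$, instance $i$ has column space $V_i$ and $\lambda_r(\Sigma)\ge gt^2/(3M)$;*
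3. *the laws of the observations, including the positions of the inliers, are within $0.1$ in total variation.*

*Proof.* *The signal.* Form $r+b$ groups of $g$ rows, and set all other rows to zero. Columns are independent, and each has one sign per group, repeated $g$ times. Arrange $4Mb$ of the groups into $b$ pairs of *blocks*, with $2M$ groups per block. The remaining groups get independent uniform signs and no noise.

In instance $i\in\{1,2\}$, the signs in block $i$ of each pair are uniform subject to having sum $0$. In the other block they are uniform subject to having sum $\pm2t$. Blocks are independent.

Let $V_i$ consist of the vectors that are constant on groups, vanish outside them, and sum to zero on block $i$ of each pair. This gives item 1.

The covariance of the signs in an unbalanced block has eigenvalue $2t^2/M$ on the all-ones vector. All other nonzero eigenvalues of the covariance of the signs are at least $2/3$. So a column has covariance at least $2gt^2/(3M)$ on $V_i$, and its squared norm is at most $2rg$. Fact A.1 gives item 2.

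*The noise.* In each column, split each block into two *classes* according to sign. A class has $m\in\{M-t,M,M+t\}$ groups. Independently for each class, draw $M+t$ uniform points in $[0,1]$. Let $\upsilon$ be the $(m+1)$-st smallest, with $\upsilon=1$ if $m=M+t$. Apply Lemma 8.1 independently to each group of the class, with $q':=\min\{1,q/\upsilon\}$.

Given $\upsilon$, the number of visible groups in the class is $\operatorname{Bin}(m,q')$. Given $\upsilon$, the $m$ smallest points are distributed as independent uniform points in $[0,\upsilon]$, so the number of them below $q$ has this same law. Unconditionally, the number of visible groups therefore has the law of $\min\{m,\operatorname{Bin}(M+t,q)\}$. Its total variation distance from $\operatorname{Bin}(M+t,q)$ is at most
$$\mathbb P\big(\operatorname{Bin}(M+t,1-q)<2t\big)\le e^{-M\varpi/8}.$$
The reference law $\operatorname{Bin}(M+t,q)$ does not depend on $m$.

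Given the counts of visible groups of each sign, their positions within a block are uniform, and their revealed sets are i.i.d. with law $\mathcal P$. This holds in both instances. There are $4bn$ classes, so the two laws are within $8bn\,e^{-M\varpi/8}\le0.08$ of each other. Taking $K$ large gives item 3. $\square$

### Putting everything together

*Proof of Theorem 2.6.* Take $b=t=1$, $g=1/\tau$ and $M=\lfloor(r+1)/4\rfloor$. Since $\log\frac{1+\alpha}{1-\alpha}\le\frac{2\alpha}{1-\alpha^2}$, we have
$$\varpi\ge r^{-(1-2\gamma)/(1-\gamma)}\ge r^{\gamma-1}.$$
So $M\varpi\ge r^\gamma/5$, and Lemma 8.2 applies for large $r$. No subspace is at distance less than $1/2$ from both $V_1$ and $V_2$. Hence, under one of the two random instances, the instance is admissible and the estimator fails with probability at least $0.45-0.01$. $\square$

*Proof of Theorem 2.5.* Suppose first that $\alpha\le cr/d$. Take
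$$g=\lfloor d/(2r)\rfloor,\qquad M=\lceil64\log n\rceil,\qquad t=\lfloor\sqrt M\rfloor,\qquad b=\lfloor r/(4M)\rfloor.$$
Then $\varpi\ge1/2$, and Lemma 8.2 applies with $\lambda_r(\Sigma)\ge g/12$. As above, on some instance we have $\|P_{\hat V}-P_V\|_F^2\ge b/2$ with probability at least $1/3$. On that event,
$$\operatorname{err}(\hat V)\ge\frac{\lambda_r(\Sigma)}{2d}\|P_{\hat V}-P_V\|_F^2\ge\frac{gb}{48d}\gtrsim\frac1{\log n}.$$

Now suppose that $\alpha\le c\sqrt r/(nd)^{1/4}$. Here we use the standard argument for spiked covariance models. Let the noise be Gaussian with standard deviation $s:=1/(4\alpha)\ge1$, which satisfies (1.1). Let $L^*:=\beta AG$, where $A\in\{\pm1\}^{d\times r}$ is uniform, $G\in\mathbb R^{r\times n}$ is standard Gaussian, and $\beta^2:=1/(10r\log n)$. With probability $0.9$, the matrix $L^*$ has rank $r$, $\|L^*\|_{\max}\le1$, and $GG^\top\succeq\frac n4I$.

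Given $A$, the columns of $Y$ are i.i.d. $N(0,s^2I+\beta^2AA^\top)$. Comparing with $N(0,s^2I)$ bounds the mutual information:
$$I(A;Y)\le\frac{n\beta^4}{4s^4}\,\mathbb E\|A^\top A\|_F^2\le\frac{n\beta^4rd^2}{2s^4}\le2c^4rd.$$

For a fixed projector $P$ of rank $r$ and a uniform sign vector $v$, comparison with a Gaussian vector gives $\mathbb Ee^{\|Pv\|^2/4}\le2^{r/2}$. Hence
$$\mathbb P(\|PA\|_F^2\ge rd/2)\le2^{r^2/2}e^{-rd/8}\le e^{-rd/16}.$$
By Fact A.6, for small $c$ we have $\|P_{\hat V}A\|_F^2<rd/2$ with probability $0.9$. On the intersection of the two events, $\operatorname{err}(\hat V)\ge\beta^2r/8=1/(80\log n)$. $\square$

## Appendix A: Tools for probabilistic analysis

Besides the facts below, two standard arguments were adapted in the text. The iteration in Lemma 6.1 is Blackwell's approachability argument (Pacific J. Math., 1956). The use of contraction over a nuclear-norm ball in Lemma 5.1 follows Srebro and Shraibman (COLT 2005).

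**Fact A.1 (Matrix Chernoff bound [Tro12]).** Let $X$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $R$, with $\mathbb EX\succeq\mu I$. For $t\in(0,1)$,
$$\mathbb P(\lambda_{\min}(X)\le t\mu)\le r\,(e^{t-1}t^{-t})^{\mu/R}.$$
For $t=1/2$, the right side is at most $re^{-\mu/(8R)}$.

**Fact A.2 (Symmetrization and contraction [LT91]).** Let $\mathcal K\subseteq\mathbb R^m$ be bounded, let $f$ be Lipschitz with $f(0)=0$, and let $\epsilon_i$ be independent uniform signs. For i.i.d. Bernoulli$(p)$ variables $\xi_i$,
$$\mathbb E\sup_{K\in\mathcal K}\Big|\sum_i(\xi_i-p)f(K_i)\Big|\le4\operatorname{Lip}(f)\,\mathbb E\sup_{K\in\mathcal K}\Big|\sum_i\epsilon_i\xi_iK_i\Big|.$$

**Fact A.3 (Norms of i.i.d. matrices [Seg00]).** For a matrix with i.i.d. centered entries, the expected spectral norm is at most a constant times the sum of the expected largest row norm and the expected largest column norm. In particular, for $d\le n$ and entries $\epsilon_{aj}\xi_{aj}$ or $\xi_{aj}-p$, it is $O(\sqrt{pn+\log n})$.

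**Fact A.4 (Nets and Dudley's inequality [Ver18]).** For $u\le1$, every set of rank-$r$ projectors on $\mathbb R^d$ contains a $u$-net, in spectral norm, of size at most $(C/u)^{dr}$. Consequently, suppose that each $Z_P$ is subgaussian with parameter $s$, and each $Z_P-Z_{P'}$ is subgaussian with parameter $s\|P-P'\|$. Then $\mathbb E\sup_P|Z_P|\lesssim s\sqrt{dr}$.

**Fact A.5 (Davis–Kahan theorem).** Let $\Sigma\succeq0$ have rank $r$, range $V$ and $\lambda_r(\Sigma)\ge\lambda$. Let $\hat\Sigma$ be symmetric with $\|\hat\Sigma-\Sigma\|<\lambda/2$. Then its top $r$-dimensional eigenspace $W$ satisfies $\|P_W-P_V\|\le2\|\hat\Sigma-\Sigma\|/\lambda$.

**Fact A.6 (Fano's inequality).** Suppose that an event has probability at most $e^{-s}$ under the product of the laws of $A$ and $Y$. Then it has probability at most $(I(A;Y)+\log2)/s$ under their joint law.
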